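# On the Joint Price of Privacy and Subgroup Fairness: Mixtures versus Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much data a differentially private learner needs in order to be $\alpha$-fair on every subgroup in a finite family $\mathcal G$, with error within $\alpha$ of the best fair mixture of a finite class $\mathcal H$. Let $d_H=\ln|\mathcal H|$ and $d_G=\ln|\mathcal G|$, and suppose that $\alpha$ is small, $\epsilon\le1$, and $d_H,d_G\ge20\ln(1/\alpha)$. Under pure $\epsilon$-differential privacy, learners that output a mixture of hypotheses have worst-case sample complexity
$$\Theta\Big(\frac{d_H+d_G}{\alpha^2}+\frac{d_H\min\{\sqrt{d_G},\,1/\alpha\}}{\epsilon\alpha^2}\Big).$$
We then consider classifiers that consult two hypotheses and use group membership only when the two disagree. They replace $\sqrt{d_G}$ by $\sqrt{1+d_G/d_H}$, and when $d_G\ge d_H$ no learner does better. For $\epsilon=1$ and $d_H=d_G=d\ge\alpha^{-2}$, privacy alone and fairness alone each need $O(d/\alpha^2)$ samples. Together they need $\Theta(d/\alpha^3)$ with mixtures, but only $\Theta(d/\alpha^2)$ with tie-breaking. Our learners are not computationally efficient.

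## 1 Introduction

A classifier trained on personal records affects two sets of people. Those in the training data want their records protected, and those who receive its decisions want its mistakes spread evenly across groups. Cummings et al. [2019] asked whether both demands can be met at once. They argued that exact fairness is incompatible with differential privacy, and proposed two approximately fair private learners. The first handles two groups, with a privacy cost proportional to $\ln|\mathcal H|/(\epsilon\alpha)$ when the groups have constant mass. The second handles a rich family of subgroups and outputs a mixture of hypotheses. Its theorem states no sample size.

One might hope that the second learner can be made as economical as the first, so that the costs of privacy and of subgroup fairness simply add. We show that they do not, and that the size of the extra cost depends on the form of the classifier.

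### 1.1 Our Contributions

We give three results, all under the parameter assumptions in the abstract. Each holds with samples and also in the distributional access model of Cummings et al.

First, we determine the cost of outputting a mixture under pure privacy. Fairness multiplies the usual privacy term $d_H/(\epsilon\alpha)$ by
$$K=\min\Big\{\frac{\sqrt{d_G}}{\alpha},\ \frac1{\alpha^2}\Big\}.$$
Under $(\epsilon,\delta)$-privacy with $\delta\le(\epsilon\alpha)^2$, the factor is still $\Omega(\sqrt{K\min\{K,\ln(1/\delta)\}})$.

Second, we give a purely private learner, based on tie-breaking, for which the factor is only
$$K'=\min\Big\{\frac{\sqrt{1+d_G/d_H}}{\alpha},\ \frac1{\alpha^2}\Big\}.$$
For constant $\epsilon$, it matches the non-private sample complexity. The main step shows that $O(1/\alpha)$ tie-breaking rules can imitate any mixture, however many subgroups there are.

Third, we prove that $K'$ is optimal among all purely private learners when $d_G\ge d_H$.

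### 1.2 Related Work

Our fairness notion is that of Kearns et al. [2018]. Their learner outputs a mixture, as do the reduction of Agarwal et al. [2018] and its private version by Jagielski et al. [2019]. The last paper treats disjoint groups, with bounds polynomial in their number, and obtains better guarantees when the protected attribute is available at prediction time.

The closest lower bounds are those of Alabi [2019], for optimization with $m$ group statistics over Euclidean data. They are $\Omega(m/(\epsilon\alpha))$ under pure privacy and $\Omega(\sqrt m/(\epsilon\alpha))$ under approximate privacy. Xue and Yu [2026] separate the costs of privacy and fairness under a demographic disparity constraint. For general bilinear games with $e^d$ actions, González et al. [2024] obtain a privacy term $O(d^{3/2}\sqrt{\ln(1/\delta)}/(\epsilon\alpha^2))$. For subgroup-fair learning, tie-breaking gives $O(d/(\epsilon\alpha^2))$ with $\delta=0$.

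Beimel et al. [2014] separated proper from improper private learning. Their gap lies below the generic bound $O(d_H/\alpha^2+d_H/(\epsilon\alpha))$ of Kasiviswanathan et al. [2011]. Ours lies above that bound and is caused by the fairness constraint.

Our first lower bound uses fingerprinting with a Beta prior [Steinke and Ullman, 2017], with group privacy supplying the dependence on $\delta$ [Steinke and Ullman, 2016]. It composes two hard problems in the spirit of Bun et al. [2014]. Our second is a packing argument [Hardt and Talwar, 2010]. Our learners select from a fixed cover, as in Blum et al. [2008]. The cover for mixtures comes from a known discrepancy argument [Dadush et al., 2018, Reis and Rothvoss, 2022].

Resolving an ensemble's disagreements by group membership was proposed as a fairness heuristic by Kamiran et al. [2012]. We analyze it by combining Maurey's sampling method with the greedy correction of Trevisan et al. [2009] and Hébert-Johnson et al. [2018]. Such two-stage approximations are familiar from entropy estimates [Carl, 1985]. The additional difficulty here is that the correction cannot see the label, yet must preserve accuracy and remain a valid classifier.

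## 2 Preliminaries

Examples are pairs $(x,y)\in\mathcal X\times\{0,1\}$ drawn from a distribution $D$. The set $\mathcal X$ is finite, and $x$ includes the protected attributes. Both $\mathcal H$ and $\mathcal G$ consist of functions $\mathcal X\to\{0,1\}$, and $\mathcal H$ contains the two constants. A randomized classifier is a function $f:\mathcal X\to[0,1]$ giving the probability of predicting 1. Its error is $err_D(f)=\mathbb E[y+(1-2y)f(x)]$.

### 2.1 Differential Privacy

Following Cummings et al., we use two kinds of database of *size* $n$.

1. In the *sample model*, the database is $n$ independent draws from $D$. Neighbors differ in one entry.
2. In the *distributional model*, the database is $D$ itself. Neighbors satisfy $\|D-D'\|_{SD}\le1/n$, where $\|\cdot\|_{SD}$ is statistical distance.

**Definition 1** ([Dwork et al., 2006]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(Z)\in E]\le e^\epsilon\Pr[\mathcal A(Z')\in E]+\delta$ for all neighbors $Z,Z'$ and events $E$. Privacy is *pure* if $\delta=0$.

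In either model, $\mathcal A(D)$ denotes the output when the population is $D$. Our lower bounds use privacy only through the following lemma, proved in Appendix A.

**Lemma 1.** Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private with size $n$, and let $L\ge1$ be an integer. If $\|D-D'\|_{SD}\le L/(e^5n)$, then for every event $E$,
$$\Pr[\mathcal A(D)\in E]\le e^{L\epsilon}\big(\Pr[\mathcal A(D')\in E]+L\delta\big)+e^{-4L}.$$

### 2.2 Subgroup Fairness

**Definition 2** (False positive subgroup fairness [Kearns et al., 2018]). Let
$$\Phi_D(f,g)=\Pr[g=1,y=0]\,\big(\mathbb E[f\mid g=1,y=0]-\mathbb E[f\mid y=0]\big),$$
taken to be zero if the first factor is zero. The violation of $f$ is $\Gamma_D(f)=\max_{g\in\mathcal G}|\Phi_D(f,g)|$.

Equivalently, $\Phi_D(f,g)=\mathbb E[(1-y)f\cdot(g-\pi_g)]$, where $\pi_g=\Pr[g=1\mid y=0]$.

Our hard subgroups will be majorities. For odd $r$ and independent uniform signs $a_i$, let $\mu_r=\mathbb E[a_1\operatorname{sign}(a_1+\dots+a_r)]$. Then $r\mu_r=\mathbb E|a_1+\dots+a_r|$. The sum has second moment $r$ and fourth moment at most $3r^2$, so Hölder's inequality gives
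$$\sqrt{r/3}\le r\mu_r\le\sqrt r.\tag{1}$$

### 2.3 Fair Agnostic Learning

Let $OPT=\min\{err_D(f):f\in\operatorname{conv}(\mathcal H),\ \Gamma_D(f)=0\}$.

**Definition 3.** A classifier $f$ is *good* for $D$ if $err_D(f)\le OPT+\alpha$ and $\Gamma_D(f)\le\alpha$. An *$\alpha$-learner* outputs a good classifier with probability at least $2/3$, for every $D$. It is *proper* if it always outputs a distribution over $\mathcal H$.

**Standing assumptions.** Throughout, $0<\epsilon\le1$, $\alpha$ is below a small absolute constant, and $d_H,d_G\ge20\ln(1/\alpha)$. An *instance* is a triple $(\mathcal X,\mathcal H,\mathcal G)$ with $\ln|\mathcal H|\le d_H$ and $\ln|\mathcal G|\le d_G$. Asymptotic notation hides only absolute constants.

Set $n_0=(d_H+d_G)/\alpha^2$ in the sample model and $n_0=0$ in the distributional model. Appendix C gives the routine proof that this term is necessary.

**Lemma 2.** On some instance, every $\alpha$-learner, private or not, has size $\Omega(n_0)$.

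## 3 Proper Learning with Privacy and Fairness is Costly

Without fairness, a learner needs to select only one accurate hypothesis. We construct subgroups that force a mixture to spread its weight over $\Theta(K)$ disjoint sets of hypotheses. Accuracy then requires a separate private selection from most of these sets.

**Theorem 1.** Let $0\le\delta\le(\epsilon\alpha)^2$. In either model, there is an instance on which every $(\epsilon,\delta)$-differentially private proper $\alpha$-learner has size
$$n=\Omega\Big(\frac{d_H}{\epsilon\alpha}\sqrt{K\min\{K,\ln(1/\delta)\}}\Big).$$

*Proof.* Let $r$ be the largest odd integer at most $\min\{d_G/2,(1200\alpha)^{-2}\}$. Let $k$ be the largest multiple of $r$ at most $\sqrt r/(600\alpha)$. Since $r\le\sqrt r/(1200\alpha)$, we have $\sqrt r/(1200\alpha)\le k\le\alpha^{-2}$ and $k=\Theta(K)$. Put $b=\lfloor d_H\rfloor$, $N=2^b$ and $\tau=20\alpha$.

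**The instance.** The nonconstant hypotheses are $h_{ij}$, with *row* $i\in[k]$ and $j\in[N]$. For a list $X=(x^1,\dots,x^m)$ of matrices in $\{0,1\}^{k\times N}$, the distribution $D_X$ has three parts.

- With probability $1/2$, the label is 0 and the point is $(a,I)$. Here $a\in\{\pm1\}^k$ is uniform. Independently, $I$ is 0 with probability $1/2$ and is otherwise uniform in $[k]$. We set $h_{ij}(a,0)=(1+a_i)/2$, and $h_{ij}(a,I)=(1-a_I)/2$ for $I\ne0$.
- With probability $1/2-\tau$, the label is 1 and the point is $\star$, where every $h_{ij}$ equals 1.
- With probability $\tau$, the label is 1 and the point is a uniformly chosen matrix $x$ from $X$. We set $h_{ij}(x)=x_{ij}$.

Partition $[k]$ into blocks of size $r$. For each block $B$ and each $\sigma\in\{\pm1\}^B$, the subgroup $g_{B,\sigma}$ consists of the points $(a,I)$ with $\sum_{i\in B}\sigma_ia_i>0$. The domain includes all matrices, so the instance does not depend on $X$. It has $|\mathcal H|=kN+2\le e^{d_H}$ and $|\mathcal G|=(k/r)2^r\le e^{d_G}$.

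**Fairness spreads the weight.** Let a mixture $f$ put weight $p_{ij}$ on $h_{ij}$, and write $p_i=\sum_jp_{ij}$ and $\omega=\sum_ip_i$. For $g=g_{B,\sigma}$, the number $c_i=\mathbb E[a_i(2g-1)\mid y=0]$ equals $\sigma_i\mu_r$ for $i\in B$ and zero otherwise. Since $\pi_g=1/2$,
$$\Phi(h_{ij},g)=\frac1{16}\Big(c_i-\frac1k\sum_lc_l\Big),\qquad\text{so}\qquad\Phi(f,g)=\frac{\mu_r}{16}\sum_{i\in B}\sigma_i\Big(p_i-\frac\omega k\Big).$$
Equal row weights are therefore exactly fair. Conversely, maximizing over $\sigma$, averaging over blocks and using (1) gives
$$\Gamma(f)\ge\frac{\sqrt r}{30k}\sum_i|p_i-\omega/k|.$$
Thus a good mixture has $\sum_i|p_i-\omega/k|\le1/20$.

**Accuracy forces many selections.** Let $\bar x$ be the average of $X$, and let $M=\frac1k\sum_i\max_j\bar x_{ij}$. The error of $h_{ij}$ is $1/4+\tau(1-\bar x_{ij})$, and each constant has error $1/2\ge1/4+\tau$. Mixing the best hypotheses of the rows equally shows that $OPT\le1/4+\tau(1-M)$. A good mixture therefore satisfies $\sum_{ij}p_{ij}\bar x_{ij}\ge M-1/20$.

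Put $q_{ij}=p_{ij}/p_i$, or $q_{ij}=1/N$ if $p_i=0$. For a good mixture,
$$W:=\frac1k\sum_{ij}q_{ij}\bar x_{ij}\ \ge\ \sum_{ij}p_{ij}\bar x_{ij}-\sum_i|p_i-\omega/k|\ \ge\ M-\frac1{10}.\tag{2}$$

**The output correlates with the data.** Draw independent $\theta_{ij}\sim\mathrm{Beta}(1,b)$. Given $\theta$, draw all entries $x^s_{ij}\sim\mathrm{Bernoulli}(\theta_{ij})$ independently. Run the learner on $D_X$ to obtain $q$.

Since $\Pr[\theta_{ij}\ge1/2]=1/N$, Jensen's inequality gives $\mathbb EM\ge\mathbb E\max_j\theta_{1j}\ge(1-1/e)/2$. As $W\ge0$ always, (2) yields $\mathbb EW\ge\frac23(\mathbb EM-\frac1{10})\ge\frac18$.

Define $Y_s=\sum_{ij}q_{ij}(x^s_{ij}-\theta_{ij})$. Given $X$, the output is independent of $\theta$, and $\mathbb E[\theta_{ij}\mid X]=(1+m\bar x_{ij})/(1+b+m)$. Using $b\ge15$,
$$\frac1m\sum_s\mathbb EY_s=\frac{k\big((1+b)\mathbb EW-1\big)}{1+b+m}\ge\frac{k(1+b)}{16(1+b+m)}.$$
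Now choose
$$t=\min\Big\{\frac k{320^2},\frac14\ln\frac1\delta\Big\},\qquad m=\Big\lfloor\frac{(1+b)\sqrt{k/t}}{320}\Big\rfloor,\qquad L=\lfloor t/\epsilon\rfloor.$$
For small $\alpha$ we have $t\ge\frac12\ln(1/\alpha)\ge1$, and hence $L\ge t/(2\epsilon)$. Also $m\ge1+b$, so
$$\frac1m\sum_s\mathbb EY_s\ge\frac{k(1+b)}{32m}\ge10\sqrt{kt}.\tag{3}$$

**Privacy limits the correlation.** Suppose that $n\le mL/(e^5\tau)$. Fix $s$ and $\theta$, and form $X'$ by resampling $x^s$. The weights $q'$ learned from $D_{X'}$ are independent of $x^s$. Given $q'$, the sum $\sum_{ij}q'_{ij}(x^s_{ij}-\theta_{ij})$ has $k$ independent centered row terms, each in an interval of length 1. By Hoeffding's inequality it exceeds $\sqrt{2kt}$ with probability at most $e^{-4t}$.

We have $\|D_X-D_{X'}\|_{SD}\le\tau/m\le L/(e^5n)$. Apply Lemma 1 for each fixed $(\theta,X,X')$ and average:
$$\Pr[Y_s>\sqrt{2kt}]\le e^{-3t}+e^tL\delta+e^{-2t}\le3\alpha.$$
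Here we used $e^tL\delta\le e^{2t}\delta/\epsilon\le\sqrt\delta/\epsilon\le\alpha$. Since $Y_s\le k$ and $\alpha k\le\sqrt k$, it follows that $\mathbb EY_s\le\sqrt{2kt}+3\sqrt k\le5\sqrt{kt}$. This contradicts (3). Hence $n>mL/(e^5\tau)=\Omega(d_H\sqrt{kt}/(\epsilon\alpha))$. □

Appendix B proves a matching upper bound.

**Theorem 2.** In either model, every instance has an $(\epsilon,0)$-differentially private proper $\alpha$-learner of size $O(n_0+Kd_H/(\epsilon\alpha))$.

Together with Lemma 2, these theorems determine the worst-case cost of proper learning when $\delta=0$. They also determine it whenever $\delta\le(\epsilon\alpha)^2$ and $\ln(1/\delta)=\Omega(K)$.

## 4 Private and Fair Learning with Tie-Breaking

We now keep the benchmark $OPT$ and slightly enlarge the set of outputs. Let $\tilde{\mathcal G}$ contain the subgroups, their complements and the two constants.

**Definition 4.** For $h,h'\in\mathcal H$ and $g\in\tilde{\mathcal G}$, the *tie-breaking rule* $[h,h';g]$ predicts $h(x)$ if $h(x)=h'(x)$, and predicts $g(x)$ otherwise. Let $\mathcal T\supseteq\mathcal H$ be the set of these rules.

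**Theorem 3.** In either model, every instance has an $(\epsilon,0)$-differentially private $\alpha$-learner of size $O(n_0+K'd_H/(\epsilon\alpha))$ that outputs a mixture of tie-breaking rules.

Let $\mathcal L=\operatorname{conv}\{2g-1:g\in\tilde{\mathcal G}\}$, a symmetric convex set. For $u:\mathcal X\to\mathbb R$, define the seminorms
$$|u|_D=\max_{\ell\in\mathcal L}\mathbb E[(1-y)u\ell],\qquad\|u\|_D=\max\big\{|u|_D,\ |\mathbb E[(1-2y)u]|\big\}.$$
Both are at most $\mathbb E|u|$. Since $g-\pi_g\in\mathcal L$, the errors of classifiers $f$ and $f'$ differ by at most $\|f-f'\|_D$, and so do their violations.

A finite set $\mathcal F\subseteq\operatorname{conv}(\mathcal T)$ is a *$\gamma$-cover* if, for every $D$ and every $f\in\operatorname{conv}(\mathcal H)$, some $f'\in\mathcal F$ has $\|f-f'\|_D\le\gamma$. The same set must serve every distribution.

**Algorithm 1** Private Fair Selection

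> **Input:** a $\gamma$-cover $\mathcal F$; a distribution $Z$, either $D$ or the empirical distribution; privacy parameter $\epsilon$.
>
> 1. Define $u_t(f)=\max\{err_Z(f)-t,\ \Gamma_Z(f)\}$ and $V(t)=\min_{f\in\mathcal F}u_t(f)$.
> 2. Select $t\in\gamma\mathbb Z\cap[-1,1]$ by the exponential mechanism with loss $|V(t)-5\gamma|$.
> 3. Select and output $f\in\mathcal F$ by the exponential mechanism with loss $u_t(f)$.
>
> Each selection uses sensitivity $4/n$ and privacy parameter $\epsilon/2$.

**Lemma 3.** With $\gamma=\alpha/9$, Algorithm 1 is an $(\epsilon,0)$-differentially private $\alpha$-learner of size $O(n_0+\ln(|\mathcal F|/\alpha)/(\epsilon\alpha))$.

The proof is in Appendix B. It remains to construct a small cover.

Fix $D$ and a mixture $f=\mathbb E_{h\sim p}h$, and let $w=f(1-f)$. Any $\ell\in\mathcal L$ equals $\mathbb E[2g-1]$ for a random $g\in\tilde{\mathcal G}$. Drawing $h,h'\sim p$ and $g$ independently gives
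$$\mathbb E\,[h,h';g]=f^2+2f(1-f)\frac{1+\ell}2=f+w\ell.\tag{4}$$
So tie-breaking can move a prediction in proportion to $w$, which is also the variance created by sampling from the mixture. The next lemma uses this match to repair sampling error at no cost in accuracy.

**Lemma 4** (Sample and repair). Let $\ell\in\mathcal L$ and $\rho,\eta>0$. There exist $\ell'\in\mathcal L$ and a mixture $A$ of at most $3\lceil8/(\rho\eta)\rceil$ tie-breaking rules such that
$$\|(f+w\ell)-(A+\rho w\ell')\|_D\le\eta.$$
If $\ell=0$, the rules can be taken from $\mathcal H$.

*Proof.* On functions that vanish wherever $w=0$, define the semi-inner product
$$\langle u,v\rangle_w=\mathbb E[(1-y)uv/w],$$
with $0/0=0$. For $\lambda\in\mathcal L$ we have $\|w\lambda\|_w\le1$ and $\langle u,w\lambda\rangle_w=\mathbb E[(1-y)u\lambda]$.

We first construct an odd map $\psi$ on these functions such that
$$|z-\psi(z)|_D\le\eta,\qquad\psi(z)\in\frac{\|z\|_w^2}{\eta}\,w\mathcal L.\tag{5}$$
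Start with $u=z$. While some $\lambda\in\mathcal L$ has $\langle u,w\lambda\rangle_w>\eta$, subtract $\eta w\lambda$ from $u$. Each step lowers $\|u\|_w^2$ by more than $\eta^2$, so there are at most $\|z\|_w^2/\eta^2$ steps. The total subtracted, $\psi_0(z)$, satisfies (5). By symmetry and convexity, so does $\psi(z)=(\psi_0(z)-\psi_0(-z))/2$.

Put $F=f+w\ell$ and $s=\lceil8/(\rho\eta)\rceil$. Let $\varphi$ be the average of $s$ independent rules drawn as in (4), or drawn directly from $p$ if $\ell=0$. Let $\varphi'$ be an independent copy. Both equal $f$ wherever $w=0$. Since $F\le2f$ and $1-F\le2(1-f)$, at every point
$$\mathbb E(\varphi'-\varphi)^2=2F(1-F)/s\le8w/s.$$
Define
$$c(\varphi)=\mathbb E_{\varphi'}\psi(\varphi'-\varphi),\qquad m(\varphi)=\mathbb E_{\varphi'}\|\varphi'-\varphi\|_w^2/\eta.$$
Averaging (5) over $\varphi'$ shows that every outcome $\varphi$ satisfies
$$|F-\varphi-c(\varphi)|_D\le\eta,\qquad c(\varphi)\in m(\varphi)\,w\mathcal L.\tag{6}$$
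The variance bound gives $\mathbb Em(\varphi)\le8/(s\eta)\le\rho$. Because $\psi$ is odd and $\varphi'-\varphi$ is symmetric, $\mathbb Ec(\varphi)=0$ at every point. Thus $\mathbb E[\varphi+c(\varphi)]=F$.

Let $\Lambda(u)=\mathbb E_D[(1-2y)u]$, and consider the random point $\big(\Lambda(\varphi+c(\varphi)),\,m(\varphi)\big)$ in the plane. By Carathéodory's theorem, its mean is a convex combination of at most three outcomes. Let $A$ and $\bar c$ be the same combination of the corresponding $\varphi$ and $c(\varphi)$. Then $\Lambda(A+\bar c)=\Lambda(F)$, and (6) gives $|F-A-\bar c|_D\le\eta$ and $\bar c\in\rho w\mathcal L$. □

The repair still involves $w$, which depends on the whole original mixture. By (4), however, the repair can be absorbed into a mixture of rules, which can be sampled and repaired in turn.

**Lemma 5** (Sparsification). Let $0<\eta\le\rho\le1$. There is a mixture $f'$ of $O(1/(\rho\eta))$ hypotheses and $O(\rho/\eta)$ tie-breaking rules with $\|f-f'\|_D\le5\eta$.

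*Proof.* All distances are in $\|\cdot\|_D$. Write $R_\ell=f+w\ell/2$, which takes values in $[0,1]$.

Apply Lemma 4 with $\ell=0$ and with $\rho/2$ in place of $\rho$ to the first term of $f=(1-\rho)f+\rho f$. It shows that $f$ is within $\eta$ of
$$(1-\rho)A_0+\rho R_{\ell_0},$$
where $A_0$ mixes $O(1/(\rho\eta))$ hypotheses and $\ell_0=(1-\rho)\ell'\in\mathcal L$.

Put $\beta=\eta/\rho$, $J=\lceil\log_2(1/\beta)\rceil$ and $\eta_j=2^{j/2}\beta$. For $j=1,\dots,J$, write
$$R_{\ell_{j-1}}=\tfrac12(f+w\ell_{j-1})+\tfrac12f,$$
and apply Lemma 4 to $f+w\ell_{j-1}$ with parameters $1/2$ and $\eta_j$. It follows that $R_{\ell_{j-1}}$ is within $\eta_j/2$ of $\frac12A_j+\frac12R_{\ell_j}$, where $A_j$ mixes at most $3\lceil16/\eta_j\rceil$ rules.

Hence $R_{\ell_0}$ is within $\sum_j2^{-j}\eta_j\le3\beta$ of
$$\sum_{j=1}^J2^{-j}A_j+2^{-J}R_{\ell_J}.$$
Replacing $R_{\ell_J}$ by the constant 0 costs at most $\beta$. The result mixes $O(1/\beta+J)=O(\rho/\eta)$ rules. Substituting it for $R_{\ell_0}$ gives total distance at most $\eta+4\rho\beta=5\eta$. □

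*Proof of Theorem 3.* Set $\eta=\alpha/54$ and $\rho=\sqrt{d_H/(d_H+d_G)}$. If $\rho<\alpha$, then $K'=\alpha^{-2}\ge K$ and Theorem 2 suffices.

Otherwise, consider the mixtures in Lemma 5, padded to a common number $m$ of components. Round their weights to multiples of $1/\lceil m/\eta\rceil$, keeping the sum equal to 1. This changes each prediction by at most $\eta$. The rounded mixtures form a $6\eta$-cover $\mathcal F$, and $6\eta=\alpha/9$.

There are $\exp(O(m\ln(1/\eta)))$ weight vectors, and $\ln(1/\eta)=O(d_H)$. Also $\ln|\mathcal T|=O(d_H+d_G)$. Therefore
$$\ln|\mathcal F|=O\Big(\frac{d_H}{\rho\alpha}+\frac{\rho(d_H+d_G)}\alpha\Big)=O(K'd_H).$$
Lemma 3 completes the proof. □

## 5 A Matching Lower Bound for Arbitrary Classifiers

An arbitrary classifier has no mixture weights to inspect, so we must decode information from its predictions. We hide a set of coordinates in a rare part of the population. Accuracy on that part creates a disparity, and any classifier that cancels the disparity on the common part nearly identifies the hidden set.

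**Theorem 4.** Suppose $d_G\ge d_H$. In either model, there is an instance on which every $(\epsilon,0)$-differentially private $\alpha$-learner has size $\Omega(K'd_H/(\epsilon\alpha))$.

*Proof.* Let $N=\lfloor e^{d_H}\rfloor-2$, and let $r$ be the largest odd integer at most $\min\{d_G/d_H,(400\alpha)^{-2}\}$. Put
$$k=\Big\lfloor\frac{r\mu_r}{100\alpha}\Big\rfloor,\qquad\rho=\frac{r\mu_r}k,\qquad P=\frac1{2(1+\rho)}.$$
By (1), $2r\le k\le\alpha^{-2}$ and $k=\Theta(K')$. Moreover $100\alpha\le\rho\le200\alpha$ and $P\ge1/4$.

**The instance.** *Common* points are vectors $a\in\{\pm1\}^N$. *Rare* points are triples $(a,l,b)$ with $l\in[r]$ and $b\in\{\pm1\}$. Besides the constants, there is a hypothesis $h_j$ for each $j\in[N]$. There is a subgroup $g_S$ for each set $S=\{S_1<\dots<S_r\}\subseteq[N]$. Their values are:

| | common point $a$ | rare point $(a,l,b)$ |
|---|---|---|
| $2h_j-1$ | $a_j$ | $b$ |
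| $2g_S-1$ | $M_S(a)=\operatorname{sign}\sum_{j\in S}a_j$ | $a_{S_l}$ |

Note that $|\mathcal G|\le N^r\le e^{d_G}$.

For a $k$-element set $J\subseteq[N]$, define a distribution $Q_J$ on rare points. Draw $b$, $l$ and the coordinates outside $J$ uniformly and independently, and set $a_j=-b$ for $j\in J$. The distribution $D_J$ gives:

- mass $2P$ to uniform common points with independent uniform labels;
- mass $P\rho$ to $Q_J$ with label 0;
- mass $P\rho$ to $Q_J$ conditioned on $b=1$, with label 1.

Any two of these distributions are within statistical distance $\rho$.

For any classifier $f$, write $F=2f-1$. Every subgroup has $\pi_g=1/2$, so
$$err_{D_J}(f)=P+P\rho\big(1-\tfrac12\mathbb E_{Q_J}[Fb]\big),\tag{7}$$
$$\Phi_{D_J}(f,g_S)=\tfrac P4\big(\mathbb E_a[FM_S]+\rho\,\mathbb E_{Q_J}[Fa_{S_l}]\big),\tag{8}$$
where $\mathbb E_a$ is over uniform common points.

For the uniform mixture of $\{h_j:j\in J\}$, the bracket in (8) is $|S\cap J|(\mu_r/k-\rho/r)=0$. This mixture is exactly fair and has $\mathbb E_{Q_J}[Fb]=1$.

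**Decoding.** Suppose that $f$ is good for $D_J$. Since $P\rho/2\ge12\alpha$, equation (7) gives $\mathbb E_{Q_J}[Fb]\ge11/12$. For every $r$-element $S\subseteq J$, equation (8) then gives
$$\mathbb E_a[FM_S]\ge\tfrac{11}{12}\rho-16\alpha\ge\rho/2.$$

Call an $r$-element set $S$ *heavy* if $\mathbb E_a[FM_S]\ge\rho/2$. This depends only on $f$. Majorities on disjoint sets are orthonormal, so by Bessel's inequality a disjoint family of heavy sets has at most $4/\rho^2$ members. Let $U$ be the union of a maximal such family. Then $|U|\le4r/\rho^2\le\alpha^{-4}$, and $U$ meets every heavy set.

If $f$ is good for $D_J$, it follows that $|J\setminus U|<r\le k/2$. For fixed $f$ and uniform $J$, therefore,
$$\Pr_J[f\text{ is good for }D_J]\le2^k(|U|/N)^{k/2}\le N^{-k/4},$$
where we used $N\ge16\alpha^{-8}$.

**Packing.** Fix $J_0$ and set $L=\lceil e^5n\rho\rceil$. Apply Lemma 1 to $D_J$, $D_{J_0}$ and the event that the output is good for $D_J$. Averaging over $J$ gives
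$$2/3\le e^{L\epsilon}N^{-k/4}+e^{-4}.$$
Hence $e^5n\rho\epsilon\ge\frac k4\ln N-2$, and $n=\Omega(K'd_H/(\epsilon\alpha))$. □

Combining the four theorems with Lemma 2 gives the separation.

**Corollary 1.** In the sample model, let $\epsilon=1$ and $d_H=d_G=d\ge\alpha^{-2}$. Under pure privacy, the worst-case sample complexity is $\Theta(d/\alpha^3)$ for proper learners and $\Theta(d/\alpha^2)$ for arbitrary learners. For $0<\delta\le\alpha^2$, the ratio of the two complexities is $\Omega(\min\{1/\alpha,\sqrt{\ln(1/\delta)}\})$.

Some cases remain open. We do not determine the optimal rates for general $\delta$, or the rate for arbitrary learners when $d_H\gg d_G$ and $\epsilon$ is small. Tie-breaking reads group membership at prediction time, and we do not know whether this is necessary for the improvement.

## References

A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. ICML, 2018.

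D. Alabi. The cost of a reductions approach to private fair optimization. arXiv:1906.09613, 2019.

W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 1998.

A. Beimel, H. Brenner, S. Kasiviswanathan, and K. Nissim. Bounds on the sample complexity for private learning and private data release. *Machine Learning*, 2014.

A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. STOC, 2008.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Annales de l'Institut Fourier*, 1985.

R. Cummings, V. Gupta, D. Kimpara, and J. Morgenstern. On the compatibility of privacy and fairness. Manuscript, March 2019.

D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. FOCS, 2018.

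C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

T. González, C. Guzmán, and C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912, 2024.

M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

M. Jagielski, M. Kearns, J. Mao, A. Oprea, A. Roth, S. Sharifi-Malvajerdi, and J. Ullman. Differentially private fair learning. ICML, 2019.

F. Kamiran, A. Karim, and X. Zhang. Decision theory for discrimination-aware classification. ICDM, 2012.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

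M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. ICML, 2018.

F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

G. Xue and Y. Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392, 2026.

## A Differentially private tools

**Theorem 5** (Exponential mechanism [McSherry and Talwar, 2007]). Suppose each of $M$ candidates has a loss $u$ that changes by at most $\Delta$ between neighbors. Sampling a candidate with probability proportional to $\exp(-\epsilon u/(2\Delta))$ is $(\epsilon,0)$-differentially private. With probability at least $1-\beta$, its loss is within $2\Delta\ln(M/\beta)/\epsilon$ of the minimum.

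*Proof of Lemma 1.* For databases joined by at most $L$ neighbor steps, iterating Definition 1 gives the inequality without its last term. In the distributional model, equally spaced points on the segment from $D$ to $D'$ provide these steps.

In the sample model, couple the two samples so that each position differs independently with probability $v=\|D-D'\|_{SD}$. At least $L$ positions differ with probability at most $\binom nLv^L\le(env/L)^L\le e^{-4L}$. Averaging over the coupling proves the claim. □

## B Learning from a Cover

*Proof of Lemma 3.* Write $\nu(u)=\mathbb E_Z[(1-y)u]$. Then
$$\Phi_Z(f,g)=\nu(fg)-\nu(f)\nu(g)/\nu(1).$$
On the convex set $0\le B,C\le P$, the function $BC/P$, extended by zero at the origin, is continuous. Where $P>0$, its partial derivatives have absolute value at most 1. Thus changing each of the four moments by at most $v$ changes $\Phi$ by at most $4v$. Both losses in Algorithm 1 therefore have sensitivity at most $4/n$, and privacy follows by composition.

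In the sample model, apply Hoeffding's inequality and a union bound to these moments and to the errors, over $\mathcal T$ and $\mathcal G$. The moments and errors are affine in $f$, so the estimates extend to $\operatorname{conv}(\mathcal T)$. With $O(n_0)$ samples, with probability at least $8/9$, both $err_Z$ and $\Gamma_Z$ are within $\gamma$ of their population values throughout $\mathcal F$. In the distributional model this is automatic.

On this event $V(OPT)\le2\gamma$. Also $V$ is nonincreasing and 1-Lipschitz, and $V(-1)\ge1$. So some grid point has $|V(t)-5\gamma|\le\gamma$. At the stated size, Theorem 5 makes each selection $\gamma$-optimal with probability at least $8/9$.

If both selections succeed, then $3\gamma\le V(t)\le7\gamma$. This forces $t<OPT$, and the output has $u_t(f)\le8\gamma$. Consequently $err_D(f)\le OPT+9\gamma$ and $\Gamma_D(f)\le9\gamma$. The total failure probability is at most $1/3$. □

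**Theorem 6** ([Banaszczyk, 1998]). Let $C\subseteq\mathbb R^m$ be a symmetric convex body with standard Gaussian measure at least $1/2$. Any finite list of vectors of Euclidean norm at most 1 has a signed sum in $5C$.

*Proof of Theorem 2.* Let $\gamma=\alpha/9$. By Lemma 3, it suffices to show that the averages of $k$ hypotheses form a $\gamma$-cover for some $k=O(K)$. Fix $D$ and $f\in\operatorname{conv}(\mathcal H)$.

An average of $k$ independent draws from the mixture has expected squared $L_2(D)$ distance at most $1/k$ from $f$. So $k=\lceil\gamma^{-2}\rceil$ suffices.

For the other term in $K$, we use the halving argument of Dadush et al. [2018]. The seminorm $\|u\|_D$ is the largest absolute inner product of $u$ with $M=|\mathcal G|+2$ vectors of norm at most 1 in $L_2(D)$. The set where all these inner products have absolute value at most $\sqrt{2\ln(8M)}$ has Gaussian measure at least $3/4$. Intersect it with a large ball and apply Theorem 6. Any list of functions of $L_2(D)$ norm at most 1 then has a signed sum of seminorm at most $R=5\sqrt{2\ln(8M)}$.

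Approximate $f$ uniformly within $\gamma/2$ by an average of $2^Jk$ hypotheses, for large $J$. Given an average of $2m$ hypotheses, pair them and choose signs as above for the $m$ differences. Keeping the member of each pair indicated by its sign changes the average by at most $R/(2m)$ in $\|\cdot\|_D$. Halving down to $k$ hypotheses costs at most $R/k$ in total. So $k=\lceil2R/\gamma\rceil=O(\sqrt{d_G}/\alpha)$ also suffices. □

## C The Sampling Term

*Proof of Lemma 2.* Only the sample model needs an argument. We give one instance for each term of $n_0$.

For the first, let $x$ be uniform on $d=\lfloor d_H\rfloor$ points, let $\mathcal H$ contain all Boolean functions, and let $\mathcal G=\{1\}$. Choose $\sigma\in\{0,1\}^d$ uniformly, and let $y=\sigma_x$ with probability $(1+10\alpha)/2$. The excess error of $f$ is $10\alpha\Delta$, where $\Delta=\frac1d\sum_x|f(x)-\sigma_x|$. An $\alpha$-learner therefore has $\mathbb E\Delta\le1/10+1/3<0.45$.

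Flipping one coordinate of $\sigma$ changes the sample distribution by $O(n\alpha^2/d)$ in KL divergence. If $n\le cd/\alpha^2$ for a small constant $c$, Pinsker's inequality bounds the statistical distance by $1/10$. Then $\mathbb E\Delta\ge0.45$, a contradiction.

For the second instance, let $N=\lfloor e^{d_G}\rfloor$ and take points $(a,b)\in\{\pm1\}^N\times\{\pm1\}$. The subgroups are $g_j=(1+a_j)/2$, and the only nonconstant hypothesis is $h=(1+b)/2$. Under $D_0$, labels are uniform, negative points are uniform, and positive points are uniform subject to $b=1$. Obtain $D_j$ by giving the negative points density $1+20\alpha a_jb$.

Write $F=2f-1$ and take expectations over uniform points. Under $D_0$, the hypothesis $h$ is exactly fair and $err(f)=1/2-\mathbb E[Fb]/4$. If $f$ is good for $D_0$, then $\mathbb E|F-b|=1-\mathbb E[Fb]\le4\alpha$. For every $j$ it follows that
$$\Phi_{D_j}(f,g_j)=\tfrac18\big(\mathbb E[Fa_j]+20\alpha\,\mathbb E[Fb]\big)\ge\tfrac18\big(-4\alpha+20\alpha(1-4\alpha)\big)>\alpha.$$
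A learner thus distinguishes $D_0^n$ from $\frac1N\sum_jD_j^n$ with advantage at least $1/3$. Their $\chi^2$ divergence, which equals $((1+200\alpha^2)^n-1)/N$, must then be at least $4/9$. Hence $n=\Omega(d_G/\alpha^2)$. □
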